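\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lip}{\mathbf{Lip}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal consumption and investment with random coefficients:
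a short proof of the super-geometric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berdjane and Pergamenshchikov solved the finite horizon consumption and
investment problem with utility $x^\gamma$, $0<\gamma<1$, in a market driven by
a diffusion factor with constant scalar volatility. They showed that the
Feynman--Kac iterations for the Hamilton--Jacobi--Bellman (HJB) equation
converge, with their gradients, faster than any geometric sequence. We give a
short proof based on the Gaussian kernel, the contraction principle and It\^o's
formula. The nonnegative interest rate, the risk premium and the factor drift
need only be bounded, continuous and Lipschitz in the factor. We obtain an
explicit factorial rate, and under the original conditions we recover the
original error bounds with their constants. The radius of the ball in which the
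solution was placed can be too small when there are several factors. We give an
example and a corrected radius.
\end{abstract}

\section{Introduction}

Merton's consumption and investment problem \cite{Me} has an explicit solution
when the market coefficients are deterministic. When they depend on a diffusion
factor, the optimal strategy is expressed through the solution of the HJB
equation and its gradient. One must then show that a smooth solution exists,
and approximate both the solution and the gradient.

Berdjane and Pergamenshchikov \cite{BP} did this for a model in which the power
transformation of Zariphopoulou \cite{Za} makes the equation semilinear.
Following Delong and Kl\"uppelberg \cite{DK} (see also \cite{BS}), they find the
solution $h$ as the fixed point of a Feynman--Kac mapping $\cL$. Their main
theorem says that the iterates $h_n$ and their gradients converge uniformly at
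a super-geometric rate. The hard part of their proof is to find a ball of
differentiable functions which $\cL$ preserves. This takes a change of measure,
conditioning on a Brownian bridge, exponential moment bounds and an additive
structure of the drift. Smoothness comes from the Schauder theory of \cite{LSU},
and optimality from a general verification theorem.

Parts of the result have since been treated in other settings. In \cite{BP2}
the rate is obtained for the values of $h_n$ when the factor is a scalar
Ornstein--Uhlenbeck process, and smoothness is again taken from \cite{LSU}.
Zawisza \cite{Z1,Z2} constructs classical solutions with bounded gradient for
much more general equations, by a contraction in a weighted norm and by
estimates for an auxiliary control problem. Hutzenthaler, Kruse and Nguyen
\cite{HKN} prove a factorial rate, in mean square, for Picard iterations of
backward stochastic equations whose Lipschitz driver does not involve the
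martingale integrand.

In this paper we construct $h$ first and study the iteration afterwards. Three
observations shorten the proof.
\begin{itemize}
\item Written with the heat kernel, the equation is a contraction on a whole
Banach space. A translate of the fixed point is almost a fixed point. Hence the
gradient is Lipschitz and the solution is classical, without Schauder theory.
\item The nonlinearity is decreasing, so it drops out of the gradient estimate
for $h$.
\item The recursion for $h-h_n$ needs a gradient bound for $h$ only, and none
for the iterates. No invariant ball is required.
\end{itemize}
The tools themselves are known. The weighted contraction is the usual
construction of mild solutions (compare \cite{Z1}), and comparison with
translates is the classical method of difference quotients. The gradient
estimate combines synchronous coupling (see \cite{PP,Z2} for coupling methods)
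with the linearization familiar from backward equations \cite{EPQ}. Optimality
follows from the martingale optimality principle, as in \cite{CH}. Our
contribution is to arrange them into a short self-contained proof with explicit
constants.

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states
the results. Section~\ref{sec:prop} contains the two propositions from which
the theorems are deduced in Section~\ref{sec:proofs}. The Appendix proves a
standard lemma on the heat kernel and compares our constants with those of
\cite{BP}. We refer throughout to the arXiv version of that paper.

\section{Market model}\label{sec:model}

We use the model of \cite{BP}. Let $(W,V)$ be a standard Wiener process in
$\bbr^d\times\bbr^m$ on a filtered probability space, and put
$\cK=[0,T]\times\bbr^m$. The factor solves
\[
\dd Y_t=F(t,Y_t)\,\dd t+\beta\,\dd U_t,\qquad
U=\rho V+\sqrt{1-\rho^2}\,\sigma_*W,
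\]
where $\beta>0$, $0\le\rho\le1$, and the constant $m\times d$ matrix $\sigma_*$
satisfies $\sigma_*\sigma_*'=I_m$. Primes stand for transposes and $|\cdot|$ for
the Euclidean norm. The bond pays interest at the rate $r(t,Y_t)\ge0$. The $d$
stocks have appreciation rates $\mu(t,Y_t)$ and an invertible volatility matrix
$\sigma(t,Y_t)$ with respect to $W$. The risk premium is
$\theta=\sigma^{-1}(\mu-r\mathbf{1})$, where $\mathbf{1}=(1,\dots,1)'$.

Let $\cV$ be the set of progressively measurable strategies
$\vartheta=(\pi,c)$ with values in $\bbr^d\times[0,\infty)$ and
$\int_0^T(|\pi_t|^2+c_t)\,\dd t<\infty$ a.s. The wealth is the positive solution
of
\begin{equation}\label{wealth}
\dd X_t=X_t\bigl(r(t,Y_t)+\pi_t'\theta(t,Y_t)-c_t\bigr)\dd t+X_t\pi_t'\,\dd W_t .
\end{equation}
Given $0<\gamma<1$, $X_0=x>0$ and $Y_0=y$, the investor maximizes over $\cV$
\[
J(x,y,\vartheta)=\E\Bigl(\int_0^T(c_tX_t)^\gamma\,\dd t+X_T^\gamma\Bigr).
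\]

\subsection{Conditions}

Let $\Lip$ be the class of bounded continuous functions on $\cK$ which are
Lipschitz in $y$, uniformly in $t$. We make one assumption.

\medskip
\noindent $\bA$) \emph{The functions $r$, $\theta$ and $F$ belong to $\Lip$.}
\medskip

\noindent Put
\[
\alpha=F+\frac{\gamma\beta\sqrt{1-\rho^2}}{1-\gamma}\,\sigma_*\theta .
\]

\begin{remark}
The conditions $\bA_1$)--$\bA_3$) of \cite{BP} require that $r,\mu,\sigma,F$
have bounded first derivatives, that $r,\mu,\sigma^{-1}$ be bounded, and that
$\alpha_i(t,y)=\sum_{l=1}^m\mathbf{a}_{i,l}(t,y_l)$, where the functions
$\mathbf{a}_{i,l}$ and their first derivatives are bounded by a constant
$\alpha_*$. They give $r,\theta,\alpha\in\Lip$, and so imply $\bA$).
\end{remark}

\subsection{The HJB equation}

We write $\D$ for the gradient in $y$. The space $\bC_b^{0,1}$ consists of the
functions $u$ for which $u$ and $\D u$ are bounded and continuous on $\cK$. In
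$\bC_b^{1,2}$ the same is also required of $u_t$ and $\D^2u$. Set
\[
p=\rho^2\gamma,\quad q_*=\frac1{1-p},\quad \varepsilon=(1-\gamma)q_*,\quad
Q=\frac\gamma\varepsilon\Bigl(r+\frac{|\theta|^2}{2(1-\gamma)}\Bigr),
\]
\[
\cA u=u_t+\alpha'\D u+\frac{\beta^2}2\tr\D^2u .
\]
For a value function of the form $x^\gamma h^\varepsilon(t,y)$, as in \cite{Za},
the HJB equation reads
\begin{equation}\label{hjb}
\cA h+Qh+\frac{h^{1-q_*}}{q_*}=0,\qquad h(T,\cdot)=1 .
\end{equation}
The computation behind this is carried out in Section~\ref{sec:verif}. Under
$\bA$) we have $\alpha,Q\in\Lip$ and $Q\ge0$. Let $a$ and $D_*$ be the least
Lipschitz constants in $y$ of $\alpha$ and $Q$ respectively, and let
$Q_*=\sup Q$.

\section{Main results}\label{sec:main}

Let $\eta^{t,y}$ solve $\dd\eta_s=\alpha(s,\eta_s)\,\dd s+\beta\,\dd U_s$ with
$\eta_t=y$, and put
\[
\cG(t,s,y)=\exp\int_t^sQ(v,\eta_v^{t,y})\,\dd v,\qquad
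g(u)=\frac{\max(u,1)^{1-q_*}}{q_*}.
\]
The function $g$ is nonincreasing and $p$-Lipschitz, and $0<g\le1/q_*$. For a
Borel function $f$ on $\cK$ define
\begin{equation}\label{L}
\cL_f(t,y)=\E\Bigl(\cG(t,T,y)
+\int_t^T\cG(t,s,y)\,g\bigl(f(s,\eta_s^{t,y})\bigr)\,\dd s\Bigr).
\end{equation}
For $f\ge1$ this is the mapping of \cite{BP}. The iterates and their errors are
\[
h_0=1,\qquad h_n=\cL_{h_{n-1}},\qquad \Delta_n=h-h_n .
\]
Our bounds involve the constants
\[
\br_0=e^{Q_*T}+\frac1{q_*}\int_0^Te^{Q_*s}\,\dd s,\qquad
\ell=D_*Te^{aT},\qquad L=\ell\,(1+q_*\br_0e^{aT}).
\]

\begin{theorem}\label{th:main}
Assume $\bA$). Then $\cL$ has exactly one Borel fixed point $h$. It belongs to
$\bC_b^{1,2}$, as do all $h_n$, and it is the only bounded positive classical
solution of \eqref{hjb}. On $\cK$ we have $1\le h\le\br_0$,
$|\D h|\le\br_0\ell$ and, for every $n\ge1$,
\begin{equation}\label{rate}
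|\Delta_n|\le\delta_n,\qquad |\D\Delta_n|\le nL\,\delta_n,
\qquad\text{where}\quad \delta_n=\br_0\,\frac{(\rho^2\gamma T)^n}{n!}.
\end{equation}
\end{theorem}

In particular both errors are $O(n^{-\delta n})$ for every $\delta<1$. Next,
define
\begin{equation}\label{strategy}
\pi^*=\frac{\theta}{1-\gamma}+q_*\beta\sqrt{1-\rho^2}\;\frac{\sigma_*'\D h}{h},
\qquad c^*=h^{-q_*},
\end{equation}
and define $\pi_n^*,c_n^*$ by the same formulas with $h_n$ in place of $h$. (The
transpose of $\sigma_*$, which the dimensions require, is omitted in \cite{BP}.)

\begin{theorem}\label{th:opt}
Assume $\bA$). The strategy $\vartheta_t^*=(\pi^*(t,Y_t),c^*(t,Y_t))$ belongs to
$\cV$, and
\[
\max_{\vartheta\in\cV}J(x,y,\vartheta)=J(x,y,\vartheta^*)
=x^\gamma h^\varepsilon(0,y).
\]
The optimal wealth is the solution of \eqref{wealth} for this strategy.
\end{theorem}

\begin{theorem}\label{th:approx}
Assume $\bA$). For every $n\ge1$ we have on $\cK$
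\[
|\pi^*-\pi_n^*|\le q_*\beta\sqrt{1-\rho^2}\,(nL+\br_0\ell)\,\delta_n,\qquad
|c^*-c_n^*|\le q_*\delta_n .
\]
\end{theorem}

\subsection{The original form of the bounds}

The statements of \cite{BP} use a parameter $\zeta>0$, a constant $H^*$ recalled
in \eqref{H}, and
\begin{gather*}
\br^*=\br_0+m\Bigl(\frac{H^*}{q_*}(2\sqrt T+T)+D_*Te^{(\alpha_*+Q_*)T}\Bigr),\\
\bL_*=(1+\br^*q_*+TD_*)e^{\alpha_*T},\qquad
\lambda=\frac{1+m\bL_*}{\zeta+1+m\bL_*},\\
\bB^*=\frac{1+\br^*}{1-\lambda}\,e^{(Q_*+\zeta+1+m\bL_*)T},\qquad
\bB_1^*=q_*\beta\sqrt{1-\rho^2}\,|\sigma_*|\,\br^*+q_* .
\end{gather*}
The fixed point is sought there in
$\cX=\{f\in\bC_b^{0,1}: f\ge1,\ f+|\D f|\le\br^*\}$.

\begin{corollary}\label{cor}
Assume $\bA_1$)--$\bA_3$).
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $\zeta>0$ we have on $\cK$
\[
|\Delta_n|+|\D\Delta_n|\le\bB^*\lambda^n,\qquad
|\pi^*-\pi_n^*|+|c^*-c_n^*|\le\bB_1^*\bB^*\lambda^n .
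\]
\item[(ii)] If $e^{aT}\le me^{\alpha_*T}$, then $h\in\cX$. This covers $m=1$. It
covers every $m$ if $\alpha_*$ is replaced by $m\alpha_*$ in $H^*$ and $\br^*$.
\end{enumerate}
\end{corollary}

Part (i) contains the bound of \cite[Theorem~3.1]{BP}. Minimizing over $\zeta$
gives the bounds of Corollary~3.2 and Theorem~3.4 there, and our
Theorem~\ref{th:opt} contains their Theorem~3.3.

\begin{remark}
In \cite{BP} the inclusion $h\in\cX$ is asserted for all $m$ without the
replacement in (ii). In that form it is false, as Appendix~\ref{sec:example}
shows for $m=8$. The reason is that \cite[Lemma~A.3]{BP} uses $\alpha_*$ as a
Lipschitz constant of $\alpha$, whereas $\bA_3$) gives only $a\le m\alpha_*$.
\end{remark}

\section{Properties of the semilinear equation}\label{sec:prop}

In this section $\bA$) holds and $G:\bbr\to\bbr$ is Lipschitz. We study
\begin{equation}\label{pde}
\cA u+Qu+G(u)+\varphi=0,
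\end{equation}
which includes the equations for $h$, $h_n$ and $\Delta_n$.

Let $\Gamma_\tau$ be the centered Gaussian density with covariance
$\beta^2\tau I_m$. The heat potential of a bounded continuous function $\psi$ is
\[
\cI\psi(t,\cdot)=\int_t^T\Gamma_{s-t}*\psi(s,\cdot)\,\dd s .
\]
We use two elementary facts, proved in Lemma~\ref{le:heat}. First,
$\cI\psi\in\bC_b^{0,1}$ and
\begin{equation}\label{heat1}
|\D\cI\psi(t,y)|\le\frac1\beta\int_t^T\sqrt{\frac2{\pi(s-t)}}\;
\sup_z|\psi(s,z)|\,\dd s .
\end{equation}
Second, if $\psi\in\Lip$, then
\begin{equation}\label{heat2}
\cI\psi\in\bC_b^{1,2}\quad\text{and}\quad
(\cI\psi)_t+\frac{\beta^2}2\tr\D^2\cI\psi+\psi=0 .
\end{equation}

\begin{proposition}\label{pr:exist}
For $\varphi\in\Lip$, equation \eqref{pde} has a solution $u\in\bC_b^{1,2}$ with
$u(T,\cdot)=1$.
\end{proposition}

\begin{proof}
Put $\Psi u=\alpha'\D u+Qu+G(u)+\varphi$ and $\Phi u=1+\cI\Psi u$. Give
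$\bC_b^{0,1}$ the complete norm $N(u)=\sup_\cK e^{\kappa t}(|u|+|\D u|)$, where
$\kappa>0$. By \eqref{heat1},
\[
N(\cI\psi)\le\Bigl(\frac1\kappa+\frac{\sqrt2}{\beta\sqrt\kappa}\Bigr)
\sup_\cK e^{\kappa t}|\psi| .
\]
Since $|\Psi u-\Psi v|\le C(|u-v|+|\D u-\D v|)$, the map $\Phi$ is a contraction
with constant $1/2$ when $\kappa$ is large. Its fixed point $u$ therefore
satisfies
\begin{equation}\label{residual}
N(v-u)\le2N(v-\Phi v)\qquad\text{for all }v\in\bC_b^{0,1}.
\end{equation}
Take for $v$ the translate $u^z(t,y)=u(t,y+z)$. As $\cI$ commutes with
translations,
\[
u^z-\Phi(u^z)=\cI\bigl((\alpha^z-\alpha)'\D u^z+(Q^z-Q)u^z+\varphi^z-\varphi\bigr).
\]
The argument of $\cI$ is bounded by a constant times $|z|$, and hence so is
$N(u^z-u)$. Thus $u$ and $\D u$ belong to $\Lip$, and so does $\Psi u$. Now apply
\eqref{heat2} to $u=1+\cI\Psi u$.
\end{proof}

We need the Feynman--Kac formula in the following form. Let $Z,k,b$ be bounded
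progressively measurable processes on $[t,T]$, with $Z_t$ nonrandom, such that
$Z_s+\int_t^s(k_vZ_v+b_v)\,\dd v$ is a continuous local martingale. Then
\begin{equation}\label{FK}
Z_t=\E\Bigl(K_TZ_T+\int_t^TK_sb_s\,\dd s\Bigr),\qquad
K_s=\exp\int_t^sk_v\,\dd v .
\end{equation}
Indeed, $K_sZ_s+\int_t^sK_vb_v\,\dd v$ is a bounded local martingale by the
product rule. From now on we write
\[
\|u\|_t=e^{Q_*t}\sup_y|u(t,y)| .
\]

\begin{proposition}\label{pr:grad}
Let $G$ be nonincreasing and $\varphi\in\bC_b^{0,1}$. If $u\in\bC_b^{1,2}$ solves
\eqref{pde} and $u(T,\cdot)$ is constant, then
\[
\|\D u\|_t\le\int_t^Te^{a(s-t)}\bigl(D_*\|u\|_s+\|\D\varphi\|_s\bigr)\,\dd s .
\]
\end{proposition}

\begin{proof}
Fix $t,y,\bar y$, and let $P_s=(s,\eta_s^{t,y})$ and
$\bar P_s=(s,\eta_s^{t,\bar y})$. The noise cancels in the difference, so
$|P_s-\bar P_s|\le e^{a(s-t)}|y-\bar y|$ by Gronwall's lemma. By It\^o's formula
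and \eqref{pde}, formula \eqref{FK} applies to $Z_s=u(P_s)-u(\bar P_s)$ with
\begin{align*}
k_s&=Q(P_s)+\frac{G(u(P_s))-G(u(\bar P_s))}{u(P_s)-u(\bar P_s)},\\
b_s&=\bigl(Q(P_s)-Q(\bar P_s)\bigr)u(\bar P_s)+\varphi(P_s)-\varphi(\bar P_s),
\end{align*}
where $0/0=0$. The quotient is bounded and nonpositive, so $k\le Q_*$. Since
$Z_T=0$,
\begin{align*}
e^{Q_*t}|u(t,y)-u(t,\bar y)|&\le\E\int_t^Te^{Q_*s}|b_s|\,\dd s\\
&\le|y-\bar y|\int_t^Te^{a(s-t)}\bigl(D_*\|u\|_s+\|\D\varphi\|_s\bigr)\,\dd s .
\qedhere
\end{align*}
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Existence.} From $0\le Q\le Q_*$ and $0<g\le1/q_*$ we get, for every $f$,
\begin{equation}\label{bounds}
\cL_f\ge1,\qquad \|\cL_f\|_t\le\br_0 .
\end{equation}
Let $h$ be given by Proposition~\ref{pr:exist} with $G=g$ and $\varphi=0$.
Formula \eqref{FK} with $Z_s=h(s,\eta_s^{t,y})$ and $k_s=Q(s,\eta_s^{t,y})$ says
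that $h=\cL_h$. Hence $1\le h\le\br_0$ and $h$ solves \eqref{hjb}. In the same
way, by induction, the solution for $G=0$ and $\varphi=g(h_{n-1})$ is
$\cL_{h_{n-1}}=h_n$. So $h_n\in\bC_b^{1,2}$ and, for $n\ge1$,
\begin{equation}\label{error}
\cA\Delta_n+Q\Delta_n+g(h)-g(h_{n-1})=0,\qquad \Delta_n(T,\cdot)=0 .
\end{equation}

\emph{Values and uniqueness.} Put $\delta_n(t)=\br_0(p(T-t))^n/n!$, so that
$\delta_0(t)=\br_0$ and $\delta_n(0)=\delta_n$. If $\|h-f\|_t\le\delta_n(t)$ for
all $t$, then \eqref{L} gives
\[
\|h-\cL_f\|_t=\|\cL_h-\cL_f\|_t\le p\int_t^T\delta_n(s)\,\dd s=\delta_{n+1}(t).
\]
By \eqref{bounds}, the hypothesis holds with $n=0$ for $f=1$ and for any fixed
point $f$. The first case yields $\|\Delta_n\|_t\le\delta_n(t)$ for all $n$, and
the second yields $f=h$.

If $u$ is a bounded positive classical solution of \eqref{hjb}, then $\cA u\le0$.
So $u(s,\eta_s^{t,y})$ is a supermartingale and $u\ge1$. Then \eqref{FK} gives
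$u=\cL_u$, whence $u=h$.

\emph{Gradients.} We show by induction that
\begin{equation}\label{induction}
\|\D\Delta_n\|_t\le e^{a(T-t)}w_n(t),\qquad
w_n(t)=\bigl(D_*(T-t)+nq_*\br_0\ell\bigr)\delta_n(t).
\end{equation}
For $n=0$ this is Proposition~\ref{pr:grad} with $u=h$, $G=g$ and $\varphi=0$.
In particular $|\D h|\le\br_0\ell$. For $n\ge1$ we apply the proposition to
\eqref{error}, with $G=0$ and $\varphi=g(h)-g(h_{n-1})$. Since $h,h_{n-1}\ge1$,
\[
|\D\varphi|
=p\,\bigl|h_{n-1}^{-q_*}\D\Delta_{n-1}+(h^{-q_*}-h_{n-1}^{-q_*})\D h\bigr|
\le p\,|\D\Delta_{n-1}|+pq_*\br_0\ell\,|\Delta_{n-1}| .
\]
Therefore
\[
\|\D\Delta_n\|_t\le e^{a(T-t)}\int_t^T
\bigl(D_*\delta_n(s)+p\,w_{n-1}(s)+pq_*\br_0\ell\,\delta_{n-1}(s)\bigr)\,\dd s .
\]
The integrand equals $-\dd w_n/\dd s$, and $w_n(T)=0$. This proves
\eqref{induction}. Finally $e^{aT}w_n(0)\le nL\delta_n$ for $n\ge1$, which gives
\eqref{rate}. \qed

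\begin{remark}
Proposition~\ref{pr:grad} is needed only for the explicit constants. For the map
$\Phi$ that defines $h$ we have $h_n-\Phi h_n=\cI(g(h_{n-1})-g(h_n))$. So
\eqref{residual} with $v=h_n$ gives at once
$|\D\Delta_n|\le C(\delta_{n-1}+\delta_n)$, with $C$ independent of $n$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:opt}}\label{sec:verif}

Put $\xi=\varepsilon\beta\sqrt{1-\rho^2}\,\sigma_*'\D h/h$, so that
$(1-\gamma)\pi^*=\theta+\xi$. The definitions of $\alpha$ and $\varepsilon$ give
\[
\varepsilon(\alpha-F)'\frac{\D h}h=\frac{\gamma\,\theta'\xi}{1-\gamma},\qquad
\varepsilon(1-\varepsilon)\beta^2\frac{|\D h|^2}{h^2}
=\frac{\gamma\,|\xi|^2}{1-\gamma}.
\]
Let $\vartheta\in\cV$ and $R_t=h^\varepsilon(t,Y_t)$. By It\^o's formula,
\eqref{hjb} and these identities, the drifts of $R$ and $X^\gamma$ are
respectively
\begin{gather*}
-R\Bigl(\gamma r+\frac{\gamma(1-\gamma)}2|\pi^*|^2+(1-\gamma)c^*\Bigr),\\
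X^\gamma\Bigl(\gamma(r+\pi'\theta-c)-\frac{\gamma(1-\gamma)}2|\pi|^2\Bigr),
\end{gather*}
and $\dd\langle X^\gamma,R\rangle=\gamma X^\gamma R\,\pi'\xi\,\dd t$. Since
$1/R=(c^*)^{1-\gamma}$, the positive process
$M_t=X_t^\gamma R_t+\int_0^t(c_sX_s)^\gamma\,\dd s$ has drift
\[
-X^\gamma R\Bigl(\frac{\gamma(1-\gamma)}2|\pi-\pi^*|^2
+\gamma c+(1-\gamma)c^*-c^\gamma(c^*)^{1-\gamma}\Bigr).
\]
This is nonpositive by the inequality of weighted arithmetic and geometric
means. By Fatou's lemma $M$ is a supermartingale, so
$J(x,y,\vartheta)=\E M_T\le M_0=x^\gamma h^\varepsilon(0,y)$.

The strategy $\vartheta^*$ is bounded by Theorem~\ref{th:main}, so it belongs to
$\cV$. For this strategy the drift of $M$ vanishes. Moreover \eqref{wealth} is
then a linear equation with bounded coefficients, so $\sup_tX_t$ and $\sup_tM_t$
are integrable. Thus $M$ is a martingale and equality holds. \qed

\subsection{Proof of Theorem~\ref{th:approx}}

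Since $h,h_n\ge1$ and $|\sigma_*'v|=|v|$ for $v\in\bbr^m$, formula
\eqref{strategy} gives
\begin{equation}\label{strat-error}
\begin{aligned}
|\pi^*-\pi_n^*|&\le q_*\beta\sqrt{1-\rho^2}\,
\bigl(|\D\Delta_n|+|\D h|\,|\Delta_n|\bigr),\\
|c^*-c_n^*|&\le q_*|\Delta_n| .
\end{aligned}
\end{equation}
It remains to insert the bounds of Theorem~\ref{th:main}. \qed

\appendix
\section{Appendix}

\subsection{Properties of the heat potential}

The following lemma is classical; see for instance \cite[Chapter~1]{Fr}.

\begin{lemma}\label{le:heat}
If $\psi$ is bounded and continuous on $\cK$, then $\cI\psi\in\bC_b^{0,1}$ and
\eqref{heat1} holds. If $\psi\in\Lip$, then \eqref{heat2} holds.
\end{lemma}

\begin{proof}
For $0<\nu\le1$ let
$v^\nu(t,\cdot)=\int_t^T\Gamma_{s-t+\nu}*\psi(s,\cdot)\,\dd s$. The kernel is now
nonsingular and solves the heat equation, so $v^\nu\in\bC_b^{1,2}$ and
\begin{equation}\label{reg}
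v_t^\nu+\frac{\beta^2}2\tr\D^2v^\nu+\Gamma_\nu*\psi(t,\cdot)=0 .
\end{equation}
The derivative of $\Gamma_\tau$ along a unit vector has $L^1$ norm
$\beta^{-1}\sqrt{2/(\pi\tau)}$. Hence the times $s\le t+\tau_0$ contribute
$O(\sqrt{\tau_0})$ to $v^\nu$ and $\D v^\nu$, uniformly in $\nu,t,y$. For
$\tau\in[\tau_0,T+1]$, the kernel $\Gamma_\tau$ and its derivatives are uniformly
continuous in $\tau$ with values in $L^1$. So $v^\nu$ and $\D v^\nu$ converge
uniformly as $\nu\to0$, the former to $\cI\psi$, and the first assertion follows.

If $\psi\in\Lip$, then $\int\D^2\Gamma_\tau=0$ and scaling give
\[
|\D^2\Gamma_\tau*\psi(s,\cdot)|
\le C\int|z|\,|\D^2\Gamma_\tau(z)|\,\dd z=\frac{C_1}{\sqrt\tau}.
\]
By the same argument $\D^2v^\nu$ converges uniformly. Also
$\Gamma_\nu*\psi\to\psi$ uniformly. So $v_t^\nu$ converges uniformly by
\eqref{reg}, and \eqref{heat2} follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

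This subsection serves only to match the constants of \cite{BP}. There
\begin{equation}\label{H}
H^*=2\max\Bigl(2\phi_1(\iota_1+\alpha_*)+\Psi_*\sqrt{\phi_2},\
\frac1{\beta\sqrt{2\pi}}\Bigr)\,e^{\beta^2T(\iota_2+\alpha_*)^2/2},
\end{equation}
where $\iota_j=j\alpha_*(\beta^{-2}+T)$ and
\begin{align*}
\phi_j&=\sqrt2\,\exp\bigl(jT(Q_*+\beta^2\alpha_*/2)
+(2m^2+1)j^2T\alpha_*^2/\beta^2\bigr),\\
\Psi_*&=\sqrt{T\alpha_*+\bigl(TD_*+T\alpha_*(\alpha_*+1+\beta^2/2)
+\alpha_*/\beta^2\bigr)^2}.
\end{align*}
We use only the two lower bounds
\begin{equation}\label{Hlow}
H^*\ge D_*Te^{(\alpha_*+Q_*)T},\qquad H^*\ge4m\alpha_*^2\sqrt T/\beta^2 .
\end{equation}
The first follows from $\Psi_*\sqrt{\phi_2}\ge D_*Te^{Q_*T}$,
$\beta^2T\iota_2^2\ge16\alpha_*^2T^2$ and $2e^{8x^2}\ge e^x$. The second follows
from $\iota_1+\alpha_*\ge\alpha_*/\beta$ and $\phi_1\ge m\alpha_*\sqrt T/\beta$,
the latter because $e^{x^2}\ge x$.

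Put $\Lambda=m\bL_*$. We claim that
\begin{equation}\label{claim}
|\D h|\le\br_0\Lambda,\qquad |\D\Delta_n|\le n\Lambda\delta_n\quad(n\ge1).
\end{equation}

\emph{The case $e^{aT}\le me^{\alpha_*T}$.} By \eqref{Hlow} and
$\br_0\le(1+T/q_*)e^{Q_*T}$,
\[
\br^*\ge\br_0+m(1+T/q_*)D_*Te^{(\alpha_*+Q_*)T}\ge\br_0+\br_0\ell .
\]
So $h\in\cX$ by Theorem~\ref{th:main}. This computation is valid for any
nonnegative value of $\alpha_*$, and $a\le m\alpha_*$, so (ii) is proved.
Moreover $\ell\le L=e^{aT}(D_*T+q_*\br_0\ell)\le\Lambda$, which gives
\eqref{claim}.

\emph{The case $e^{aT}>me^{\alpha_*T}$.} Here $(m-1)\alpha_*T>\ln m\ge(m-1)/m$,
so $m\alpha_*T>1$. Put $A=m^2\alpha_*$ and $\kappa=8A^2/\beta^2$. Then
$|\alpha|\le A$, $AT\ge1$ and, by \eqref{Hlow},
\[
\Lambda\ge1+\br_0+2m^2H^*\sqrt T\ge1+Q_*T+\frac{8A}{\beta^2}
\ge\frac{1/T+Q_*+\kappa}A .
\]
Let $u\in\bC_b^{1,2}$ vanish at $t=T$. It\^o's formula along $y+\beta(U_s-U_t)$
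gives $e^{-\kappa t}u=\cI\bigl(e^{-\kappa t}(\alpha'\D u+\kappa u-\cA u)\bigr)$.
By \eqref{heat1},
\[
\sup|\D u|\le\frac1{2A}\sup|\alpha'\D u+\kappa u-\cA u|,
\]
and hence $A\sup|\D u|\le\kappa\sup|u|+\sup|\cA u|$. For $u=h-1$ we have
$|u|\le\br_0$ and $|\cA u|\le(Q_*+1/T)\br_0$, since $\br_0\ge T/q_*$. For
$u=\Delta_n$ we have $|u|\le\delta_n$ and $|\cA u|\le(Q_*+n/T)\delta_n$ by
\eqref{error}. This gives \eqref{claim} again.

\emph{Conclusion.} In both cases, since $p\le1$ and $\br_0\le\br^*$,
\[
(1+n\Lambda)\delta_n\le\br_0\frac{((1+\Lambda)T)^n}{n!}
=\br_0\lambda^n\frac{((\zeta+1+\Lambda)T)^n}{n!}
\le\frac{\br_0}{1+\br_0}\,\bB^*\lambda^n .
\]
With \eqref{claim} this proves the first bound in (i). It also gives
\[
|\D\Delta_n|+|\D h|\,|\Delta_n|\le(1+\br_0)n\Lambda\delta_n
\le\br^*\bB^*\lambda^n .
\]
The second bound follows from \eqref{strat-error} and $|\sigma_*|\ge1$. \qed

\subsection{An example for the radius $\br^*$}\label{sec:example}

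Take $m=d=8$, $T=1$, $\rho=1$, $\sigma=\sigma_*=I_8$ and
\[
r(y)=1+\sin y_1,\qquad \mu=r\mathbf{1},\qquad
F(y)=\Bigl(\sum_{l=1}^8\sin y_l\Bigr)\mathbf{1}.
\]
Then $\bA_1$)--$\bA_3$) hold, with $\alpha=F$, $\alpha_*=1$ and $Q=\gamma r$.
Suppose that $h\in\cX$ for all $\beta$ and $\gamma$, so that $h(0,\cdot)$ is
$\br^*$-Lipschitz.

Let $\gamma\to1$ with $\beta$ fixed. Then $q_*\to\infty$ while $H^*$ stays
bounded. So $\br^*\to e^2+8e^3<170$, and by \eqref{L}
$h(0,y)\to\E\exp\int_0^1r(\eta_s^{0,y})\,\dd s$. Now let $\beta\to0$. We find
that
\[
y\mapsto\exp\int_0^1r(\chi_s(y))\,\dd s
\]
is $170$-Lipschitz, where $\chi$ is the flow of $\dot\chi=F(\chi)$. The origin
is a rest point of this flow, and the linearized flow there multiplies
$\mathbf{1}$ by $e^{8s}$. The derivative of the displayed function at the origin
along the unit vector $\mathbf{1}/\sqrt8$ is therefore $e(e^8-1)/8^{3/2}>350$,
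a contradiction.

\end{document}
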